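\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,semicolon]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Otil}{\widetilde{\mathcal O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\clip}{\operatorname{clip}}

\title{A Short Proof of Variance-Aware Regret\\ for Sparse Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai, Wang and Du showed that $s$-sparse linear bandits on the unit sphere of $\mathbb R^d$
admit regret $\Otil((s^{2.5}+s\sqrt d)\sqrt V+s^3)$, where $V=\sum_{t=1}^T\sigma_t^2$ is the
total noise variance and neither $s$ nor the variances are known. Their proof is a reduction to
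variance-aware dense linear bandits. We give a direct proof that consists of one union bound
and one induction, and whose only external ingredient is Hoeffding's inequality. It rests on the
observation that the learner can measure the error of its own estimate and use the measurement
as its exploration radius. The same argument gives the stronger bound $\Otil(\sqrt{sdV}+s)$,
with an algorithm that takes $\mathcal O(d)$ time per round.
\end{abstract}

\section{Introduction}

We revisit the sparse linear bandit problem with time-varying noise. In each of $T$ rounds, a
learner plays a unit vector $x_t\in\mathbb R^d$ and observes $\langle x_t,\theta^\ast\rangle$
plus Gaussian noise of variance $\sigma_t^2$. The hidden parameter $\theta^\ast$ is a unit
vector with at most $s$ non-zero entries. Write $V=\sum_{t=1}^T\sigma_t^2$. The main theorem of
\citet[Theorem~5]{dai2023} provides a learner that knows neither $s$ nor the variances and,
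with probability $1-\delta$, has regret\footnote{As in that paper, $\Otil$ suppresses
logarithmic factors in $T$, $d$, $s$ and $\log\frac1\delta$. In such bounds we take
$\delta\le\frac12$.}
\begin{equation}\label{eq:dwd}
\Otil\Big((s^{2.5}+s\sqrt d)\sqrt V\log\tfrac1\delta+s^3\log\tfrac1\delta\Big).
\end{equation}
For constant $s$, this is $\Otil(\sqrt{dT})$ at unit variance and $\Otil(1)$ without noise.

The proof of \eqref{eq:dwd} is long largely because the learner has to decide when its estimate
is accurate enough. It runs a dense bandit algorithm on the coordinates found so far, estimates
that algorithm's regret bound by ridge regression, and converts the result into an error bound.
The following example suggests a shortcut.

\medskip\noindent\textbf{Motivating Example (Measuring the Error).}
Since $\norm{\theta^\ast}=1$, every estimate $w\in\mathbb R^d$ satisfies
\begin{equation}\label{eq:identity}
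\norm{w-\theta^\ast}^2=1+\norm w^2-2\langle w,\theta^\ast\rangle .
\end{equation}
The only unknown on the right is proportional to the mean reward in direction $w$. By exploiting
$w$ for $n$ rounds, the learner thus finds its squared error up to about $\sqrt V/n$, without
knowing $s$ or $V$. This leads us to ask:
\begin{center}
\textbf{\textit{Is this one measurement enough to adapt to both the sparsity and the noise?}}
\end{center}

\subsection{Our Contributions}

We show that it is. To compare guarantees, we borrow a term from \citet{dai2023}.

\begin{definition}
Call an algorithm $(f,g)$-variance-aware if, given $\delta$, its regret is at most
$\Otil\big((f\sqrt V+g)\operatorname{polylog}\frac1\delta\big)$ with probability at least
$1-\delta$.
\end{definition}

\begin{enumerate}
\item \textbf{A short, self-contained proof of \eqref{eq:dwd}.} We use a new algorithm whose
stages have fixed, doubling lengths. Its analysis needs no dense bandit algorithm, regret
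estimator, ridge regression, elliptical potential or stopping time, and it keeps no set of
identified coordinates.
\item \textbf{A stronger bound from the same proof.} The algorithm is
$(\sqrt{sd},s)$-variance-aware and efficient. This implies both the unknown-variance and the
known-variance guarantee of \citet{dai2023}, as well as the guarantee of their black-box
reduction (Section~\ref{sec:recover}). At unit variance it gives $\Otil(\sqrt{sdT})$, the rate
asked for in their Appendix~B.
\end{enumerate}

\subsection{Related Work}

\begin{table}[t]
\centering\small
\caption{Regret bounds for sparse linear bandits, up to logarithmic factors.}
\label{tab:related}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}\hline
Source & Actions & Regret & Learner is given\\\hline
\citet{abbasi2012} & General & $\sqrt{sdT}$ & $s$, a noise bound\\\hline
\citet{jin2024} & General & $s\sqrt{dT}$ & A noise bound\\\hline
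\citet[Thm.~7]{dai2023} & Sphere & $(s^2+s\sqrt d)\sqrt V+s^{1.5}\sqrt T$ & Each $\sigma_t$\\\hline
\citet[Thm.~5]{dai2023} & Sphere & $(s^{2.5}+s\sqrt d)\sqrt V+s^3$ & A noise bound\\\hline
\textbf{Theorem~\ref{thm:gaussian}} & Sphere & $\sqrt{sdV}+s$ & None of these\\\hline
\end{tabular}
\end{table}

\textbf{Sparse Linear Bandits.} Table~\ref{tab:related} lists the most relevant bounds. Its last
three rows assume $\norm{\theta^\ast}=1$. The closest work is \citet{dai2023}, and we know of no
other proof of \eqref{eq:dwd}. We keep three of their ideas: alternating ``commit'' and
``explore'' phases, exploring on top of the current estimate, and using the symmetry of the
noise to obtain confidence widths from the data. Exploration by random signs was used earlier by
\citet{carpentier2012}.

\medskip\noindent\textbf{Variance-Aware Linear Bandits.} The dense algorithms used by
\citet{dai2023} are due to \citet{zhou2021}, \citet{zhang2021} and \citet{kim2021}. Later,
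\citet{zhao2023} obtained $\Otil(d\sqrt V+d)$ efficiently for bounded noise of unknown variance.
A better dense algorithm would still leave the reduction to be analyzed. We use none of these
results.

\medskip\noindent\textbf{Local Exploration.} \citet{rusmevichientong2010} exploited the fact that
regret on the sphere is quadratic in the estimation error. \citet{lumbreras2024} play normalized
pairs of opposite perturbations of the current estimate, at a radius set by the design matrix.
\citet{hu2026} use such pairs for sparse bandits with quantum reward oracles, given $s$ and a
variance bound. Our estimator is the simultaneous perturbation estimator of \citet{spall1992};
see \citet{wang2018} for random sign perturbations in sparse zeroth-order optimization. Our update
is soft thresholding of the increment, and we use the shrinkage property emphasized by
\citet{donoho1995}.

\medskip\noindent\textbf{Tuning by Observed Performance.} Setting a parameter from the gap to a
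known optimal value is the idea behind the step size of \citet{polyak1969}. In bandits,
\citet{abbasi2020} select exploration rates by balancing empirical regrets. Our choice of radius
is in the same spirit.

\section{Problem Setup}

\textbf{Notations.} We write $\norm\cdot$ for the Euclidean norm, $\mathbb S^{d-1}$ for the unit
sphere of $\mathbb R^d$, and $[n]=\{1,\dots,n\}$. For a closed interval $I$, $\clip(x,I)$ is the
point of $I$ nearest to $x$. A random variable $X$ is \emph{symmetric} if $X$ and $-X$ have the
same law.

The model is that of \citet[Section~2]{dai2023}. The parameter $\theta^\ast\in\mathbb S^{d-1}$
has at most $s$ non-zero coordinates. In round $t\in[T]$, the learner uses its past observations
and private randomness to pick $x_t\in\mathbb S^{d-1}$. It then sees
$r_t=\langle x_t,\theta^\ast\rangle+\eta_t$. The noises $\eta_t\sim\mathcal N(0,\sigma_t^2)$ are
independent of each other and of the private randomness. Only $d$, $T$ and $\delta\in(0,1)$ are
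given to the learner. We will not need their assumption $\sigma_t\le1$.

\begin{definition}[Regret]
The regret after $T$ rounds is
\[
\mathcal R_T=\sum_{t=1}^T\big(1-\langle x_t,\theta^\ast\rangle\big)
=\frac12\sum_{t=1}^T\norm{x_t-\theta^\ast}^2 .
\]
\end{definition}

\section{Algorithm and Analysis}

Algorithm~\ref{alg:main} is our learner. It interacts with the bandit only through
Algorithm~\ref{alg:query}, and its two parameters are
\[
K=\log_2(2T),\qquad L=\Big\lceil 2\ln\frac{9dK}{\delta}\Big\rceil .
\]

\begin{algorithm}[t]
\caption{Exploring at the Measured Error}\label{alg:main}
\begin{algorithmic}[1]
\State $w\gets0\in\mathbb R^d$.
\For{$n=L,2L,4L,\dots$} \Comment{Halt after round $T$.}
\State Call \Call{Query}{$w$} $n$ times and let $\bar q$ be the average answer.
\Comment{``Commit'' phase.}
\State Define $\rho>0$ by $\rho^2=\clip\big(1+\norm w^2-2\bar q,\ [\frac1n,1]\big)$.
\For{$j=1,\dots,n$} \Comment{``Explore'' phase.}
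\State Draw a fresh uniform $u_j\in\{\pm1\}^d$ and let $v_j^\pm=w\pm\rho u_j/\sqrt d$.
\State $y_j\gets\frac{\sqrt d}{2\rho}\big(\textsc{Query}(v_j^+)-\textsc{Query}(v_j^-)\big)$.
\EndFor
\State $z\gets\frac1n\sum_{j=1}^ny_ju_j$ and $\tau\gets\frac{\sqrt L}{n}\big(\norm y+3\sqrt n\big)$,
where $y=(y_1,\dots,y_n)$.
\State $w_i\gets\clip\big(w_i,\ [z_i-\tau,z_i+\tau]\big)$ for every $i\in[d]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{The \textsc{Query} Subroutine}\label{alg:query}
\begin{algorithmic}[1]
\Function{Query}{$v$}
\State Play $x_t=v/\norm v$ (any unit vector if $v=0$) and \Return $\norm v\,r_t$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Main Difficulties and Technical Overview}

This overview ignores constants and logarithms. Let $D=\norm{w-\theta^\ast}^2$. Exploring around
$w$ at radius $\rho$ for $n$ rounds costs $n(D+\rho^2)$. After thresholding, it yields a squared
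error $D'$ with $nD'\lesssim s+sdV/(n\rho^2)$. The best choice is therefore
$n\rho^2\approx\sqrt{sdV}+s$, which raises two difficulties.

\begin{enumerate}
\item \emph{The best radius depends on $s$ and $V$.} We take $\rho^2\approx D$ instead, which
\eqref{eq:identity} makes possible. Exploring then costs about as much as committing. If $nD$
reaches $\sqrt{sdV}+s$, then so does $n\rho^2$, and this keeps $nD$ from growing further.
\item \emph{When $D$ is small, so is $\rho$, and a burst of noise can ruin the new estimate.} We
therefore move $w$ only as far as the new confidence intervals force it to move. The error then
never increases, so $nD$ at most doubles from one stage to the next.
\end{enumerate}
These are the two cases of the induction below.

\subsection{Analysis of the Algorithm}\label{sec:analysis}

\textbf{Notations.} A \emph{stage} is one pass through the outer loop and lasts $3n$ rounds.
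Within a stage, $w$ and $w'$ denote the estimate before and after the update, and
$D=\norm{w-\theta^\ast}^2$, $D'=\norm{w'-\theta^\ast}^2$. We first bound the regret in terms of
the realized noise. Let
\[
Q=\sum_{t=1}^T\eta_t^2,\qquad B=8\sqrt{sdLQ}+400sL .
\]

\begin{theorem}\label{thm:symmetric}
If the noises are independent and symmetric, then Algorithm~\ref{alg:main} has
$\mathcal R_T\le11KB$ with probability at least $1-\frac79\delta$.
\end{theorem}

We use two standard facts, whose short proofs are in Appendix~\ref{sec:concentration}.

\begin{lemma}\label{lem:standard}
\textup{(a)} If $X_1,\dots,X_m$ are independent and symmetric, then
$|\sum_jX_j|\le(L\sum_jX_j^2)^{1/2}$ except with probability at most $2e^{-L/2}$.

\textup{(b)} If $X$ is standard Gaussian, or if $X=\langle u,\theta^\ast\rangle$ with $u$ uniform
in $\{\pm1\}^d$, then $\E e^{X^2/4}\le\sqrt2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
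The $k$-th stage begins only if $3L(2^{k-1}-1)<T$, so there are at most $K$ stages. For the
analysis, complete the last one with $\eta_t=0$ for $t>T$. This can only increase the regret.

In round $t$, $\textsc{Query}(v)$ returns $\langle v,\theta^\ast\rangle+\norm v\eta_t$. Let
$\eta_j^\pm$ be the noises in the rounds that query $v_j^\pm$. Then $y=a+\xi$, where
\[
a_j=\langle u_j,\theta^\ast\rangle,\qquad
\xi_j=\frac{\sqrt d}{2\rho}\big(\norm{v_j^+}\eta_j^+-\norm{v_j^-}\eta_j^-\big).
\]

\medskip\noindent\textbf{Step 1: The good event.} We claim that, with probability at least
$1-\frac79\delta$, every stage satisfies
\begin{equation}\label{eq:good}
\Big|\sum_{t\in\text{commit phase}}\eta_t\Big|\le\sqrt{LQ},\qquad
\norm a\le2\sqrt n,\qquad
\norm{z-\theta^\ast}_\infty\le\frac{\sqrt L}{n}\big(\sqrt n+\norm\xi\big).
\end{equation}
The rounds of each phase are fixed in advance, so the first inequality fails with probability at
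most $2e^{-L/2}$ by Lemma~\ref{lem:standard}(a). By Lemma~\ref{lem:standard}(b) and Markov's
inequality for $e^{\norm a^2/4}$, the second fails with probability at most
$(\sqrt2/e)^n\le e^{-L/2}$. For the third, fix $i\in[d]$ and write
\[
n(z_i-\theta_i^\ast)=\sum_{j=1}^n\sum_{l\ne i}u_{ji}u_{jl}\theta_l^\ast+\sum_{j=1}^nu_{ji}\xi_j .
\]
The products $u_{ji}u_{jl}$ are independent uniform signs, so Lemma~\ref{lem:standard}(a) bounds
the double sum in absolute value by $\sqrt{Ln}$. Given $w$, $\rho$ and $u_1,\dots,u_n$, the $\xi_j$
are independent and symmetric, so it bounds the last sum by $\sqrt L\norm\xi$. Over all
coordinates and stages, the failure probability is at most $K(3+4d)e^{-L/2}\le\frac79\delta$.
From here on we assume \eqref{eq:good}, and the argument is deterministic.

\medskip\noindent\textbf{Step 2: One stage.} Since $\big|\norm y-\norm\xi\big|\le\norm a\le2\sqrt n$,
\[
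\norm{z-\theta^\ast}_\infty\le\tau\le\frac{\sqrt L}{n}\big(\norm\xi+5\sqrt n\big).
\]
Each $w_i$ is thus clipped to an interval of length $2\tau$ that contains $\theta_i^\ast$. It moves
toward $\theta_i^\ast$ without passing it, and ends within $2\tau$ of it. As it starts at $0$, it
always lies between $0$ and $\theta_i^\ast$. In particular it stays $0$ if $\theta_i^\ast=0$. Hence
\[
\norm w\le1,\qquad D'\le D\le1,\qquad D'\le4s\tau^2 .
\]
We have $\norm{v_j^+}^2+\norm{v_j^-}^2=2\norm w^2+2\rho^2\le4$, so Cauchy--Schwarz gives
$\norm\xi^2\le dQ/\rho^2$. Therefore
\begin{equation}\label{eq:progress}
2nD'\le8sn\tau^2\le\frac{8sL}{n}\big(2\norm\xi^2+50n\big)\le\frac{16sdLQ}{n\rho^2}+400sL .
\end{equation}
By \eqref{eq:identity} and \eqref{eq:good}, the number $1+\norm w^2-2\bar q$ is within
$2\sqrt{LQ}/n$ of $D$. Clipping to $[\frac1n,1]$ is $1$-Lipschitz and moves $D$ by at most
$\frac1n$. So
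\begin{equation}\label{eq:radius}
|n\rho^2-nD|\le2\sqrt{LQ}+1\le B/4 .
\end{equation}

\medskip\noindent\textbf{Step 3: Every stage has $nD\le B$.} In the first stage, $nD=L\le B$.
As $n$ doubles, it remains to show $2nD'\le B$. If $nD\le B/2$, this follows from $D'\le D$.
Otherwise $n\rho^2\ge B/4$ by \eqref{eq:radius}, and \eqref{eq:progress} gives
\[
2nD'\le\frac{64sdLQ}{B}+400sL\le8\sqrt{sdLQ}+400sL=B .
\]

\medskip\noindent\textbf{Step 4: The regret.} The action $x$ played by $\textsc{Query}(v)$ is a
point of the sphere nearest to $v$. Thus
$\norm{x-\theta^\ast}\le\norm{x-v}+\norm{v-\theta^\ast}\le2\norm{v-\theta^\ast}$, and the query has
regret at most $2\norm{v-\theta^\ast}^2$. Since
$\norm{v_j^+-\theta^\ast}^2+\norm{v_j^--\theta^\ast}^2=2D+2\rho^2$, a stage has regret at most
\[
2nD+4n(D+\rho^2)\le6B+4\cdot\tfrac54B=11B
\]
by Step~3 and \eqref{eq:radius}. Summing over the stages finishes the proof.
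\end{proof}

\section{Applications of the Analysis}

\subsection{An Efficient Algorithm for Unknown Variances}

For Gaussian noise, all that is left is to replace $Q$ by $V$.

\begin{theorem}[Regret of Algorithm~\ref{alg:main} with Gaussian Noise]\label{thm:gaussian}
Let the noises $\eta_t\sim\mathcal N(0,\sigma_t^2)$ be independent. With probability at least
$1-\delta$,
\[
\mathcal R_T\le KL\big(125\sqrt{sdV}+4400s\big)
=\Otil\Bigg(\sqrt{sd\sum_{t=1}^T\sigma_t^2}\,\log\frac1\delta+s\log\frac1\delta\Bigg).
\]
The algorithm uses $\mathcal O(d)$ arithmetic operations per round.
\end{theorem}

\begin{proof}
If $V=0$, then $Q=0$. Otherwise $Q/V$ is a convex combination of squared standard Gaussians, so
$\E e^{Q/(4V)}\le\sqrt2$ by convexity and Lemma~\ref{lem:standard}(b). By Markov's inequality,
$Q\le2LV$ except with probability at most $\sqrt2e^{-L/2}\le\frac29\delta$. Substitute this into
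Theorem~\ref{thm:symmetric} and use $88\sqrt2<125$. For the running time, keep $\sum_jy_ju_j$ and
$\sum_jy_j^2$ as running sums.
\end{proof}

\subsection{Recovering the Earlier Guarantees}\label{sec:recover}

Since $\sqrt{sd}\le s\sqrt d$ and $s\le s^3$, Theorem~\ref{thm:gaussian} proves \eqref{eq:dwd} for
all $s$, $d$, $T$ and all variance sequences, with the same power of $\log\frac1\delta$. It also
attains the other guarantees of \citet{dai2023}.
\begin{enumerate}
\item Their Theorem~7 gives an efficient algorithm with regret
$\Otil\big(((s^2+s\sqrt d)\sqrt V+s^{1.5}\sqrt T)\log\frac1\delta\big)$ when the variances are
revealed. Algorithm~\ref{alg:main} is efficient and meets this bound without seeing them.
\item Their Theorem~3 bounds the regret of their explore phases alone by
$\Otil\big((s\sqrt{dV}+s)\log\frac1\delta\big)$. The total regret of Algorithm~\ref{alg:main}
obeys this bound.
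\item Their reduction turns an $(f(d),g(d))$-variance-aware dense algorithm into an
$\big(s(f(s)+\sqrt d),\,s(g(s)+1)\big)$-variance-aware sparse one. Algorithm~\ref{alg:main} has
the latter property for all $f,g\ge0$ at once.
\end{enumerate}
In each case the bound is attained by Algorithm~\ref{alg:main}. We do not reanalyze their
algorithm \texttt{VASLB}.

\section{Conclusion}

We gave an elementary proof of the variance-aware regret bound for sparse linear bandits and
improved it to $\Otil(\sqrt{sdV}+s)$. Two rules suffice: explore at a radius equal to the measured
error, and move the estimate only as far as the confidence intervals require. We did not optimize
constants, and we prove no lower bound. The argument relies on two features of the model of
\citet{dai2023}, namely the spherical action set and the known norm of $\theta^\ast$. We leave open
whether the same rate is possible when the norm is unknown as well.

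\appendix
\section{Concentration Inequalities}\label{sec:concentration}

Both parts of Lemma~\ref{lem:standard} are classical. See \citet{efron1969} for the conditioning
in (a) and \citet[Chapter~2]{wainwright2019} for (b).

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
(a) For independent uniform signs $\epsilon_j$ and a fixed $c\in\mathbb R^m$, the inequality of
\citet{hoeffding1963} states that $\Pr\{|\sum_j\epsilon_jc_j|>\sqrt L\norm c\}\le2e^{-L/2}$. The
vector $(X_j)_j$ has the law of $(\epsilon_j|X_j|)_j$, with signs independent of the $X_j$.
Condition on the values $c_j=|X_j|$.

(b) In both cases $\E e^{\lambda X}\le e^{\lambda^2/2}$ for all real $\lambda$. In the second case,
this follows from $\cosh x\le e^{x^2/2}$ and $\norm{\theta^\ast}=1$. Taking an independent standard
Gaussian $g$, we get
\[
\E e^{X^2/4}=\E e^{gX/\sqrt2}\le\E e^{g^2/4}=\sqrt2 .\qedhere
\]
\end{proof}

\end{document}
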